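# How Many Markets Are Needed to Evaluate Global Policies in School Choice?

Claude

*Autonomous unpublished manuscript*

**Abstract.** One centralized market identifies the marginal effect of a policy. We ask how many are needed to evaluate every policy in a given set. We consider replicas of a continuum market with $K\ge2$ schools, a known report distribution, bounded outcomes, interior cutoffs, and overlap in policies and scores. With $M$ markets and $n$ observed outcomes, any policy can be evaluated with error of order $n^{-1/2}+M^{-1-(1+\beta)/d}$. Here $\beta\ge0$ is the smoothness of mean outcomes, and the integer $d$ is the dimension of the set of attainable cutoffs, capped at $K-1$. For each $d\ge 1$ we construct an economy in which no design improves this rate. In separate economies without score overlap, finding a policy within about $K^{-3}\log K$ of the optimum takes $K^{\Omega(\log K)}$ markets if one keeps only welfare levels, marginal effects, and regression discontinuity estimands. With the distribution of individual records, $O(K^3)$ markets suffice.

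## 1 Introduction

A school district can change who applies where without touching its matching algorithm. It can advertise a school, waive a fee, or pay for tutoring. Each of these policies moves admission cutoffs and so affects students it never reaches. The unit in which a policy can be tried is therefore an entire market, and markets are scarce.

Arkhangelsky and Rutgers (2025), henceforth AR, show that one market goes a long way. Regression discontinuity (RDD) estimands, combined with knowledge of the mechanism, identify the derivative of welfare in every policy direction, which they call the Marginal Policy Effect (MPE). They also argue that identification stops there. A larger reform places students in schools where their outcomes have never been seen, so evaluating it requires extrapolation. They suggest using the MPE to improve policy step by step.

This leaves two questions. How many additional markets does it take to turn the local result into a global one? And are AR's local statistics the right thing to keep from each market?

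Our main result answers the first question in AR's school choice model. A researcher runs $M$ replicas of a market under policies of her choice and observes $n$ outcomes in total. She is then asked for the welfare of an arbitrary feasible policy. With bounded outcomes, interior cutoffs, and overlap in policies and scores, her error need not exceed a constant times

$$
n^{-1/2}+M^{-1-(1+\beta)/d}.
$$

The index $\beta$ measures the smoothness of mean outcomes, with $\beta=0$ for AR's continuity assumption. The integer $d$ bounds the dimension of the attainable cutoffs. One may always take $d=K-1$, however rich the policy set. The rate is exact in every such economy that satisfies a trade-off condition on cutoffs, even for adaptive designs. We construct one for each $1\le d\le K-1$.

The upper bound rests on information that the MPE discards. A market reveals the outcome of every type of student at the school it assigns her, including students far from any cutoff. A new policy is uncertain only for students whose assignment differs from their assignment in *every* observed market. A projection inequality shows that this group can be made small for all policies at once. The lower bound shows that it cannot be eliminated.

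Our second result concerns policy search with many schools, where we drop overlap in scores. The distribution of individual records from $O(K/\varepsilon)$ markets always determines a policy within $\varepsilon$ of the optimum. No number of markets polynomial in $K$ and $1/\varepsilon$ suffices if each is summarized by its welfare level, all derivatives of welfare, and all RDD estimands.

The analysis is deliberately idealized. Markets are continua with a common population, and there are no peer effects or strategic reports. The report distribution is known, as when applications are on file and outcomes come from a follow-up survey. These restrictions strengthen the lower bounds but limit the upper bounds. We make no claim that our designs can be computed efficiently.

Our work is closest to the literature on what a single centralized market reveals. Besides AR, Chen (2021) characterizes the identified treatment effects. Munro (2026) estimates global policy effects at the parametric rate when the outcome is a known function of reports, covariates, and cutoffs. Bertanha et al. (2026) bound global effects on downstream outcomes using Roy and monotonicity restrictions. We leave downstream outcomes free of such restrictions and determine what additional markets can supply.

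A second literature uses variation across environments. Bertanha (2020) and Cattaneo et al. (2021) extrapolate RDD effects using several thresholds on a scalar score. Baird et al. (2018) design saturation experiments. Wager and Xu (2021) and Viviano and Rudder (2024) optimize policies with estimated welfare gradients. To our knowledge, the minimax rate in the number of markets has not been determined for cutoff mechanisms.

Several of our tools come from elsewhere. The identified set is a worst-case bound of the kind in Manski (1990). Choosing boxes to maximize the volume of their union is the hypervolume subset selection problem (Bringmann, Cabello, and Emmerich, 2018), which we combine with the inequality of Loomis and Whitney (1949). The variance bound is a discrete relative of optimal design (Kiefer and Wolfowitz, 1960) and coverability (Xie et al., 2023). Its proof is the exchange argument for proportional approval voting (Aziz et al., 2017). The search lower bound hides a parity function, as in statistical query lower bounds (Kearns, 1998).

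Section 2 sets up the model and Section 3 states the main result. Section 4 gives examples, Section 5 treats many schools and policy search, and Section 6 concludes. Proofs are in the appendix.

## 2 Framework

### 2.1 Environment

There are $K$ schools and an outside option $0$. A policy is a distribution $\pi$ of an instrument $W$ on a finite set $\mathcal W$. The feasible policies form a compact set $\Pi$ containing a baseline $\pi^0$ with full support.

A student has potential outcomes $Y(w,a)$ and potential reports $R(w)$. A report $r=(\succ,v)$ consists of a strict order on $\{0,\dots,K\}$ and scores $v\in[0,1]^K$. The student *lists* the schools that she prefers to $0$.

**Assumption 2.1 (Cutoff Mechanism).** At cutoffs $c$, a student receives her favorite option $a(r,c)$ in $\{0\}\cup\{b:v_b\ge c_b\}$. Cutoffs are given by a known continuous map $c:\Pi\to[\kappa,1-\kappa]^K$, with $\kappa>0$.

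The leading case is deferred acceptance, in which $c(\pi)$ equates demand and capacity (Azevedo and Leshno, 2016). All economies we construct are of this kind.

**Assumption 2.2 (Replicated Markets and Overlap).**

(a) Potential reports and outcomes have the same distribution in every market, and $W$ is drawn independently of them. The baseline law $P_0$ of $(W,R)$ is known.

(b) The ratio $\rho_\pi(w):=\pi(w)/\pi^0(w)$ lies in $[1/B,B]$ for all $\pi\in\Pi$.

(c) Given $(W,\succ)$, scores have a density with values in $[1/\Lambda,\Lambda]$.

**Assumption 2.3 (Outcomes).** Outcomes lie in $[0,1]$, and $m(w,r,a):=\mathbb E[Y(w,a)\mid R(w)=r]$ is continuous in $v$.

Let $\mathcal M_0$ be the set of populations that satisfy Assumption 2.3 and have the given report law. For $\beta>0$, let $k=\lceil\beta\rceil$. The model $\mathcal M_\beta$ further requires the derivatives of $m$ of order $k-1$ in $v$ to be Hölder, with exponent $\beta-k+1$ and a fixed constant $H>0$. Welfare is

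$$
\mathcal U(\pi)=\mathbb E_0\big[\rho_\pi(W)\,m\big(W,R,a(R,c(\pi))\big)\big].
$$

### 2.2 From Markets to Welfare: What the Data Reveal

Suppose we know the distribution of $(Y,A,W,R)$, where $A$ is the assignment, under policies $\pi^1,\dots,\pi^M$ with cutoffs $c^1,\dots,c^M$. Define the *unobserved share* of a policy $\pi$ as

$$
e(\pi):=\mathbb P_\pi\big(a(R,c(\pi))\ne a(R,c^i)\text{ for all }i\le M\big).
$$

**Proposition 2.1 (The Identified Set).** *Suppose Assumptions 2.1–2.3 hold.*

*(a) In $\mathcal M_0$, the identified set for $\mathcal U(\pi)$ is an interval of length $e(\pi)$.*

*(b) Suppose every preference order has positive probability, and write $c=c(\pi)$. Then $e(\pi)=0$ if and only if, for each option $a$, some observed market $i$ satisfies*

$$
c^i_b\ge c_b\ \text{ for all schools }b\ne a,\qquad c^i_a\le c_a\ \text{ if }a\neq0. \tag{1}
$$

One market can satisfy (1) for two different options only if $c^i$ and $c$ share a coordinate. With $K$ or fewer markets, the cutoffs of identified policies are therefore confined to finitely many hyperplanes.

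With $K+1$ markets they can fill a cube. If the cutoffs $\bar c$ and $\bar c-\delta\mathbf e_b$, $b=1,\dots,K$, are attainable, these markets identify every policy with cutoffs in $\prod_b[\bar c_b-\delta,\bar c_b]$. In this sense, passing from AR's derivative to an open set of cutoffs takes exactly $K+1$ markets.

## 3 The Number of Markets

We now ask what it takes to evaluate all of $\Pi$. A *procedure* runs at most $M$ markets and draws an i.i.d. sample from each, with at most $n$ students in total. Each market's policy and sample size may depend on earlier data and on a random seed. The procedure then reports $\hat{\mathcal U}(\pi)$ for every $\pi$. The minimax error is

$$
\mathcal R_\beta(n,M):=\inf_{\text{procedures}}\ \sup_{\pi\in\Pi}\ \sup_{\mathcal M_\beta}\ \mathbb E\big|\hat{\mathcal U}(\pi)-\mathcal U(\pi)\big|.
$$

We write $n=\infty$ when each market reveals its full data distribution.

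### 3.1 Assignments as Boxes

Fix an order $\succ$ and an option $a\succeq0$. Put $x_a=1-v_a$ if $a\ne0$, and $x_b=v_b$ for the other schools. Up to a null set, the student receives $a$ exactly when $x$ lies in the box $[0,t(\pi)]$, where

$$
t_b(\pi)=\begin{cases}c_b(\pi)&b\succ a,\\ 1-c_b(\pi)&b=a,\\ 1&\text{otherwise.}\end{cases} \tag{2}
$$

The design problem is thus to choose a few boxes whose union nearly contains each of the others. Its difficulty depends on the dimension of the set of cutoffs.

**Assumption 3.1 (Dimension).** The integer $d$ satisfies $1\le d\le K-1$. Either $d=K-1$, or for some $\Gamma$ and every $h\in(0,1]$, the set $c(\Pi)$ is covered by at most $\Gamma h^{-d}$ closed cubes of side $h$.

The choice $d=K-1$ imposes no restriction. A smaller $d$ is available if cutoffs are a Lipschitz function of $d$ bounded policy parameters.

To see where the exponent comes from, take $M+1$ boxes and consider the region that belongs to each box alone. A line parallel to an axis meets at most one of these regions. Their projections are therefore disjoint, with average volume at most $1/(M+1)$. By the Loomis–Whitney inequality, some region has volume at most $(M+1)^{-K/(K-1)}$. If the first $M$ boxes maximize the volume of their union, the region of the last box is the smallest. A multiscale version of this argument replaces $K-1$ by $d$.

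### 3.2 Trade-offs between Cutoffs

The lower bound requires that policies cannot imitate one another.

**Assumption 3.2 (Trade-off).** There are an order $\succ$ of positive probability, an option $a\succeq0$, a set $S$ of $d+1\ge2$ schools weakly preferred to $a$, a subset $\Pi'\subseteq\Pi$, and a constant $\Gamma$ such that the thresholds (2) satisfy the following.

(a) For all $\pi\in\Pi'$ and $\pi'\in\Pi$,

$$
\|t_S(\pi)-t_S(\pi')\|_\infty\le\Gamma\max_{b\in S}\big(t_b(\pi)-t_b(\pi')\big).
$$

(b) For every $h\in(0,1]$, the set $t_S(\Pi')$ contains at least $h^{-d}/\Gamma$ points at mutual sup-distance greater than $h$.

Part (a) says that any move in these thresholds away from a policy in $\Pi'$ tightens at least one of them by a comparable amount. Part (b) says that such policies form a $d$-dimensional family. Section 4 shows how capacity constraints produce both properties.

### 3.3 The Minimax Rate

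**Theorem 3.1 (Global Policy Evaluation).** *Suppose Assumptions 2.1–2.3 hold. Let $\beta\ge0$, let $M\ge1$ be an integer, and let $M\le n\le\infty$.*

*(a) Under Assumption 3.1,*

$$
\mathcal R_\beta(n,M)\le C\big(n^{-1/2}+M^{-1-(1+\beta)/d}\big).
$$

*The constant $C$ depends only on $K,d,\beta,H,B,\Lambda,\kappa,\Gamma$. The bound is attained by a nonadaptive choice of policies that does not depend on $n$ or $\beta$, together with an estimator that is linear in outcomes.*

*(b) Under Assumption 3.2, there is $C'>0$, independent of $n$ and $M$, such that*

$$
\mathcal R_\beta(n,M)\ge C'\big(n^{-1/2}+M^{-1-(1+\beta)/d}\big).
$$

The constant in (a) does not depend on the size of $\mathcal W$. For $n=\infty$ the estimator is deterministic, so its bound holds for all policies simultaneously.

**Corollary 3.1 (Markets Needed for the Parametric Rate).** *Under Assumptions 2.1–2.3, and 3.1–3.2 with the same $d$, a sequence $M_n\le n$ gives $\mathcal R_\beta(n,M_n)=O(n^{-1/2})$ if and only if*

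$$
\liminf_{n\to\infty}\ M_n\,n^{-d/(2(d+1+\beta))}>0 .
$$

## 4 Examples

We maintain Assumptions 2.1–2.3. Appendix C verifies the claims in this section.

### 4.1 A Single School

Let $K=1$, which is AR's price-based allocation. The two markets with the lowest and highest attainable cutoffs give $e(\pi)=0$ for all $\pi$. They identify every policy and permit estimation at rate $n^{-1/2}$.

### 4.2 A Binary Treatment

Let $K\ge2$, and let the policy be the treated share $\theta$ in a nondegenerate compact interval. Suppose every preference order has positive probability and $c(\theta)$ is continuously differentiable. Suppose also that two schools have cutoffs whose derivatives never vanish. Then Assumptions 3.1 and 3.2 hold with $d=1$, and

$$
\mathcal R_\beta(n,M)\asymp n^{-1/2}+M^{-2-\beta}.
$$

In $\mathcal M_0$, no treated share is point identified unless it was actually run. Even so, a number of markets of order $n^{1/4}$ is necessary and sufficient to estimate the welfare of every share at the parametric rate.

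### 4.3 Advertising Schools

Fix $1\le d\le K-1$ and let $S=\{1,\dots,d+1\}$. The instrument $W\in S$ is the school advertised to a student. The baseline is uniform, and $\Pi$ consists of all $\pi$ with $1/2\le\rho_\pi\le2$.

A share $(d+1)/K$ of students list exactly the schools in $S$. They rank the advertised school first and the others in uniformly random order. Each school in $S$ has capacity $(1-2^{-d-1})/K$. Each remaining school has capacity $1/(2K)$ and is the only school listed by a share $1/K$ of students. Scores are uniform on $[0,1]^K$ and independent of preferences and $W$.

Advertising cannot change the number of unplaced students, so market clearing forces

$$
\prod_{b\in S}c_b(\pi)=2^{-d-1}. \tag{3}
$$

Whenever one cutoff rises, another must fall.

**Proposition 4.1.** *This economy satisfies Assumptions 2.1, 2.2, 3.1, and 3.2. The rate in Theorem 3.1 is therefore attained for every $K\ge2$, $1\le d\le K-1$, and $\beta\ge0$.*

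### 4.4 Discussion

With one school, the limit to identification that AR describe is removed by two well-chosen markets. In the other two examples, no finite number of markets removes it, at any finite order of smoothness. The remaining uncertainty nevertheless falls faster than $1/M$, under continuity alone.

## 5 Applications and Extensions

The constants in Theorem 3.1 may grow quickly with $K$, so we now make the dependence on $K$ explicit. In this section we weaken Assumption 2.2(c) to the existence of a score density. The other assumptions of Section 2 remain in force.

### 5.1 Many Schools

Let $L\le K$ be the average number of schools listed at baseline.

**Proposition 5.1.** *For every $M$ there are $M$ policies such that*

$$
e(\pi)\le\bar e:=\frac{B(L+1)}{M+1}\qquad\text{for all }\pi\in\Pi .
$$

*Their data distributions determine a policy whose welfare is within $\bar e$ of the maximum. With $n\ge M$ observations, each $\mathcal U(\pi)$ can be estimated with expected error at most $\bar e+2\sqrt{B^3(L+1)/n}$.*

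By Proposition 4.1, no fixed exponent better than that of $1/M$ is valid for all $K$.

### 5.2 Policy Search with Local Statistics

Consider a policymaker who carries out AR's analysis in each market and retains the results. Define the *local summary* of the market run under $\pi$ to consist of:

1. the germ of $\mathcal U$ at $\pi$, which includes the welfare level, the MPE in every direction, and all higher derivatives;
2. the joint distribution of $(Y,A,W)$;
3. every RDD effect $\tau_{b\to a}$ at a margin of positive density, that is, the mean change in outcome for students at the cutoff of $b$ who move to $a$ when they lose their seat.

With $P_0$, these objects determine AR's externality of a seat at each school, and hence the joint law of $W$ and their equilibrium-adjusted outcome. We give them to the policymaker without sampling error. Call a policy *$\varepsilon$-optimal* if its welfare is within $\varepsilon$ of the maximum over $\Pi$.

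**Theorem 5.1 (Limits of Local Statistics).** *Let $\ell$ be an integer with $1\le\ell\le K/2$, and let $\varepsilon=\ell\,4^{-\ell}/(66K)$. There is a market-clearing economy with $K$ schools, $K+1$ instrument values, convex $\Pi$, and $B=4$ in which the following hold.*

*(a) For every population in $\mathcal M_0$, the data distributions of $405\,K4^\ell$ markets, chosen in advance, determine an $\varepsilon$-optimal policy.*

*(b) Suppose an adaptive, randomized procedure sees only the local summaries of $M$ markets. If it returns an $\varepsilon$-optimal policy with probability at least $1/2$ for every population in $\mathcal M_0$, then*

$$
M\ge\tfrac12\big(K/(2\ell)\big)^{\ell}-1 .
$$

With $\ell=\lfloor\log_2K\rfloor$, the tolerance is of order $K^{-3}\log K$. Individual records need at most $405K^3$ markets, while local summaries need $K^{(1-o(1))\log_2K}$. This is a worst-case statement about a shrinking tolerance.

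In the construction, welfare improves only when a particular set of $\ell$ schools opens to low-scoring students at the same time. The budget allows only a few schools to open at once, and local statistics carry no trace of the gain until the whole set is open.

## 6 Conclusion

In replicated school choice markets with overlap, the cost of moving from marginal to global evaluation can be stated exactly. Under the dimension and trade-off conditions, the minimax error is of order $n^{-1/2}+M^{-1-(1+\beta)/d}$. The procedure that attains it pools individual records across markets. With many schools, keeping only the statistics that suffice for local analysis can raise the number of markets needed by more than any polynomial. Markets with different outcome distributions, and mechanisms whose assignments are not boxes, remain to be studied.

## References

Arkhangelsky, D., and W. Rutgers. 2025. "Evaluating Local Policies in Centralized Markets." arXiv:2510.20032.

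Azevedo, E., and J. Leshno. 2016. "A Supply and Demand Framework for Two-Sided Matching Markets." *Journal of Political Economy* 124.

Aziz, H., M. Brill, V. Conitzer, E. Elkind, R. Freeman, and T. Walsh. 2017. "Justified Representation in Approval-Based Committee Voting." *Social Choice and Welfare* 48.

Baird, S., J. A. Bohren, C. McIntosh, and B. Özler. 2018. "Optimal Design of Experiments in the Presence of Interference." *Review of Economics and Statistics* 100.

Bertanha, M. 2020. "Regression Discontinuity Design with Many Thresholds." *Journal of Econometrics* 218.

Bertanha, M., M. Henry, M. Luflade, I. Mourifié, and G. Razavi. 2026. "Roy Models in Centralized Assignment Mechanisms." arXiv:2611.36618.

Bringmann, K., S. Cabello, and M. Emmerich. 2018. "Maximum Volume Subset Selection for Anchored Boxes." arXiv:1803.00849.

Cattaneo, M., L. Keele, R. Titiunik, and G. Vazquez-Bare. 2021. "Extrapolating Treatment Effects in Multi-Cutoff Regression Discontinuity Designs." *Journal of the American Statistical Association* 116.

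Chen, J. 2021. "Nonparametric Treatment Effect Identification in School Choice." arXiv:2112.03872.

Kearns, M. 1998. "Efficient Noise-Tolerant Learning from Statistical Queries." *Journal of the ACM* 45.

Kiefer, J., and J. Wolfowitz. 1960. "The Equivalence of Two Extremum Problems." *Canadian Journal of Mathematics* 12.

Loomis, L., and H. Whitney. 1949. "An Inequality Related to the Isoperimetric Inequality." *Bulletin of the American Mathematical Society* 55.

Manski, C. 1990. "Nonparametric Bounds on Treatment Effects." *American Economic Review* 80.

Munro, E. 2026. "Causal Inference under Interference through Designed Markets." arXiv:2504.07217, December 2026 version.

Viviano, D., and J. Rudder. 2024. "Policy Design in Experiments with Unknown Interference." Working paper.

Wager, S., and K. Xu. 2021. "Experimenting in Equilibrium." *Management Science* 67.

Xie, T., D. Foster, Y. Bai, N. Jiang, and S. Kakade. 2023. "The Role of Coverage in Online Reinforcement Learning." *ICLR*.

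# Appendix

Throughout, $|E|$ is the Lebesgue measure of $E$. The constant $C$ may change from line to line and depends only on the quantities listed in Theorem 3.1(a).

## A Covering Boxes

We use the inequality of Loomis and Whitney (1949). If $E\subset\mathbb R^s$ is a finite union of bounded boxes and $\mathrm{pr}_b$ deletes coordinate $b$, then $|E|^{s-1}\le\prod_{b=1}^s|\mathrm{pr}_bE|$.

**Lemma A.1.** *Let $s\ge2$, let $T\subset[0,1]^s$ be compact and nonempty, and let $J\ge1$. There are $t^1,\dots,t^J\in T$ such that every $t\in T$ satisfies*

$$
\Big|[0,t]\setminus\bigcup_{i\le J}[0,t^i]\Big|\le(J+1)^{-s/(s-1)}.
$$

*Proof.* Choose $t^1,\dots,t^J$ to maximize the volume of the union, which is continuous on $T^J$. Set $t^{J+1}=t$. Let $E_i$ be the set of points in $[0,t^i]$ that lie in none of the other $J$ boxes. Deleting box $i$ reduces the volume of the union by $|E_i|$. Maximality therefore gives $|E_{J+1}|\le|E_i|$ for all $i$.

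Suppose $x\in E_i$ and $y\in E_j$ agree outside coordinate $b$, with $x_b\le y_b$. Then $x\in[0,t^j]$, so $i=j$. For each $b$, the sets $\mathrm{pr}_bE_i$ are thus disjoint subsets of $[0,1]^{s-1}$. The Loomis–Whitney and arithmetic–geometric mean inequalities give

$$
(J+1)|E_{J+1}|^{(s-1)/s}\le\sum_i|E_i|^{(s-1)/s}\le\frac1s\sum_b\sum_i|\mathrm{pr}_bE_i|\le1.\qquad\square
$$

**Lemma A.2.** *Let $T\subset[\kappa,1]^K$ be compact and nonempty, and suppose Assumption 3.1 holds with $T$ in place of $c(\Pi)$. Let $J$ be an integer with $h:=J^{-1/d}\le\kappa$. There is a set $T_0\subset T$ of at most $CJ$ points such that, for every $t\in T$:*

*(i) the part of $[0,t]$ outside $\bigcup_{t'\in T_0}[0,t']$ has volume at most $Ch^{d+1}$;*

*(ii) some $t'\in T_0$ satisfies $t'\ge t-h\mathbf 1$.*

*Proof.* If $d=K-1$, Lemma A.1 bounds the volume in (i) strictly below $h^K$. Some point of the cube $[t-h\mathbf 1,t]$ is then covered, which gives (ii).

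Now let $d\le K-2$. Cover $T$ by at most $\Gamma J$ cubes of side $h$, and put one point of $T$ from each into $T_0$. This gives (ii). We add further points to obtain (i).

**Step 1: Selection.** Let $h_\ell=2^{-\ell}$, and let $\ell^*$ be the least $\ell$ with $h_\ell\le h$. For $1\le\ell\le\ell^*$, cover $T$ by at most $\Gamma h_\ell^{-d}$ cubes $Q=[y,y+h_\ell\mathbf 1]$ that meet $T$. Put $Q^+=[y-2h_\ell\mathbf 1,y+h_\ell\mathbf 1]$ and $J_\ell=\lceil Jh_\ell^{d+1/4}\rceil$.

For each $Q$ and each set $S$ of $d+1$ coordinates, rescale the projection $Q_S^+$ to the unit cube. Apply Lemma A.1 to $(T\cap Q)_S$ with $J_\ell$ points. Add a preimage in $T\cap Q$ of each selected point to $T_0$. Since $h_{\ell^*}>h/2$, the number of points added is at most

$$
C\sum_{\ell\le\ell^*}\big(h_\ell^{-d}+Jh_\ell^{1/4}\big)\le CJ .
$$

**Step 2: Uncovered volume.** Fix $t\in T$. For $x\in[0,t]$, order the gaps $t_b-x_b$. Let $S$ index the $d+1$ smallest. Let $\gamma$ be the next smallest gap and $j$ its coordinate. The points with $\gamma\le h_{\ell^*}$ have volume at most $Ch^{d+2}$.

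Every other point has $h_\ell<\gamma\le2h_\ell$ for some $1\le\ell\le\ell^*$. Fix a cube $Q$ of that scale containing $t$. Then $x_S\in Q_S^+$. Moreover, $x_b<t_b-h_\ell\le t'_b$ for all $b\notin S$ and all $t'\in Q$.

Hence $x$ is uncovered only if $x_S$ is uncovered by the points selected for $(Q,S)$. Also, $x_j$ lies in an interval of length $h_\ell$. For given $(\ell,S,j)$, the uncovered volume is therefore at most

$$
h_\ell\,(3h_\ell)^{d+1}J_\ell^{-(d+1)/d}\le3^{d+1}h^{d+1}h_\ell^{\,1-(d+1)/(4d)}\le3^{d+1}h^{d+1}h_\ell^{1/2}.
$$

Summing over $(\ell,S,j)$ proves (i). $\square$

## B Derivation of the Minimax Rate

Write $z=(w,r,a)$ for a triple with $a\succeq0$. Let $\nu$ be the product of $P_0$ and counting measure, restricted to such triples. Its total mass is $L+1$, where $L\le K$ is the mean number of listed schools.

Let $Z(\pi)=\{z:a=a(r,c(\pi))\}$. Under $\pi$, the triple $(W,R,A)$ has $\nu$-density $p_\pi=\rho_\pi\mathbf 1_{Z(\pi)}$. The conditional mean of $Y$ given this triple is $m$, and $\mathcal U(\pi)=\int p_\pi m\,d\nu$. Given observed policies $\pi^i$, let $N(z)$ be the number of sets $Z(\pi^i)$ that contain $z$.

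### B.1 Proof of Proposition 2.1

(a) The data determine $\mathcal U_-(\pi):=\int_{N\ge1}p_\pi m\,d\nu$, and

$$
\mathcal U_-(\pi)\le\mathcal U(\pi)\le\mathcal U_-(\pi)+e(\pi). \tag{B.1}
$$

For fixed $(w,\succ,a)$, the set $\{N=0\}$ is a finite union of boxes. There are therefore continuous functions $\chi$, with values in $[0,1]$ and vanishing on $\{N\ge1\}$, that converge almost everywhere to $\mathbf 1\{N=0\}$.

Replace $Y(w,a)$ by a constant $y\in\{0,1\}$ with probability $\chi(w,R(w),a)$. The data are unchanged, and the new regression $(1-\chi)m+\chi y$ is continuous. The resulting welfare values approach both ends of (B.1). Mixing populations shows that the identified set is convex.

(b) Suppose (1) holds for $a$. A student who receives $a$ at $c$ remains eligible for it at $c^i$ and remains ineligible for every school she prefers. She therefore receives $a$ at $c^i$.

Conversely, suppose every market violates (1) for some $a$. Take an order with $a\succeq0$ that ranks all other schools above $a$. Consider scores with $v_b\in(c_b-\eta,c_b)$ for $b\ne a$, and $v_a\in(c_a,c_a+\eta)$ if $a\neq0$. These students have positive mass and receive $a$ at $c$. For small $\eta$, they receive it in no observed market. $\square$

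### B.2 A Design with Bounded Variance

**Lemma B.1.** *Suppose scores have a density. For each $J\ge1$ there are $J$ policies whose count function $N$ satisfies*

$$
\int_{Z(\pi)}\frac{d\nu}{N+1}\le\frac{L+1}{J+1}\qquad\text{for all }\pi\in\Pi.
$$

*Proof.* Choose $\pi^1,\dots,\pi^J$ to maximize $\int\sum_{i=1}^{N(z)}i^{-1}\,d\nu(z)$. This objective is continuous on $\Pi^J$ because box boundaries are null.

Add $\pi^{J+1}=\pi$ and let $N^+$ be the new count. Deleting policy $i$ lowers the objective by $\Delta_i=\int_{Z(\pi^i)}d\nu/N^+$. Maximality gives $\Delta_{J+1}\le\Delta_i$ for all $i$. Finally, $\sum_i\Delta_i=\nu(N^+\ge1)\le L+1$, and $\Delta_{J+1}$ is the integral in the statement. $\square$

Suppose at most $M$ markets are run, each with $n'=\lfloor n/M\rfloor\ge n/(2M)$ observations. Let $p=\sum_ip_{\pi^i}$. For a bounded weight $\omega$ that vanishes almost everywhere on $\{p=0\}$, define

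$$
\hat{\mathcal U}_\omega=\frac1{n'}\sum_{\text{observations}}\frac{\omega(W,R,A)}{p(W,R,A)}\,Y .
$$

Independence and $0\le Y\le1$ give

$$
\mathbb E\,\hat{\mathcal U}_\omega=\int\omega m\,d\nu,\qquad \operatorname{Var}\hat{\mathcal U}_\omega\le\frac{2M}{n}\int_{p>0}\frac{\omega^2}{p}\,d\nu. \tag{B.2}
$$

For $n=\infty$ we use the expectation itself.

Put $\omega_0=p_\pi\mathbf 1\{p>0\}$. Suppose the markets include those of Lemma B.1, and let $N$ count only the latter. Wherever $p>0$, we have $p\ge\max(N,1)/B\ge(N+1)/(2B)$. Hence

$$
\int_{p>0}\frac{\omega_0^2}{p}\,d\nu\le\frac{2B^3(L+1)}{J+1}. \tag{B.3}
$$

### B.3 Proof of Theorem 3.1(a)

**Step 1: The design.** There are at most $(K+1)2^K$ distinct maps (2). Each sends a cube of cutoffs into a cube of the same side, so Lemma A.2 applies to each set $T=t(\Pi)$. Run one policy for every point selected, together with the $J$ policies of Lemma B.1. This uses at most $C_1J$ markets for a constant $C_1$.

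Take $J=\lfloor M/C_1\rfloor$ and $h=J^{-1/d}$. We may assume $J\ge1$ and $\max(1,\lceil\beta\rceil)\,h\le\kappa/2$. Otherwise $M$ is bounded by a constant, and the estimator $0$ satisfies the claim.

Fix $\pi$ and let $g=p_\pi-\omega_0$. Lemma A.2(i) and Assumption 2.2 give

$$
\int g\,d\nu=e(\pi)\le Ch^{d+1}. \tag{B.4}
$$

If $\beta=0$, take $\omega=\omega_0$. By (B.2)–(B.4), the bias is at most $Ch^{d+1}$ and the variance is at most $C/n$, as required. From now on let $\beta>0$ and $k=\lceil\beta\rceil$.

**Step 2: Moving unobserved students into the observed region.** Let $z\in Z(\pi)$ have reflected scores $x\in[0,t]$. Define $u_b(x)=h\,\mathbf 1\{x_b>\kappa/2\}$. Let $\sigma_i(z)$ replace $x$ by $x-iu(x)$, leaving $(w,\succ,a)$ unchanged.

Because $kh\le\kappa/2$ and $t\ge\kappa\mathbf 1$, we have $x-iu(x)\in[0,t-h\mathbf 1]$ for $1\le i\le k$. By Lemma A.2(ii), this point lies in an observed box.

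Let $g_i$ be the $\nu$-density of the image of the measure $g\,d\nu$ under $\sigma_i$. For fixed $(w,\succ,a)$, the map $\sigma_i$ is a translation on each of at most $2^K$ pieces. Assumption 2.2 therefore gives $g_i\le2^KB\Lambda^2$. Moreover, $\int g_i\,d\nu=e(\pi)$, and $g_i$ vanishes almost everywhere on $\{p=0\}$. Define

$$
\omega=\omega_0+\sum_{i=1}^k(-1)^{i+1}\binom kig_i .
$$

**Step 3: Bias.** By construction,

$$
\mathcal U(\pi)-\int\omega m\,d\nu=\int g(z)\sum_{i=0}^k(-1)^i\binom ki\,m(\sigma_i(z))\,d\nu(z).
$$

Up to sign, the sum is the $k$th difference of $m$ at $x$ with step $y=-u(x)$. That difference is an average of terms $\partial_y^{k-1}m(x'+y)-\partial_y^{k-1}m(x')$, with $x'$ on the segment from $x$ to $x+(k-1)y$. The Hölder condition bounds each term by $Ch^{k-1}h^{\beta-k+1}=Ch^\beta$. With (B.4), the bias is at most $Ch^{d+1+\beta}\le CM^{-1-(1+\beta)/d}$.

**Step 4: Variance.** Since $p\ge1/B$ wherever it is positive,

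$$
\int_{p>0} \frac{g_i^2}{p}\,d\nu\le2^KB^2\Lambda^2e(\pi)\le Ch^{d+1}\le \frac CJ .
$$

With (B.3) and Minkowski's inequality, this gives $\int_{p>0}\omega^2/p\,d\nu\le C/J$. By (B.2), the variance is at most $C/n$. $\square$

### B.4 Proof of Theorem 3.1(b)

Any regression $m$ with values in $[0,1]$ is realized by $Y(w,a)=\mathbf 1\{\xi\le m(w,R(w),a)\}$, with $\xi$ an independent uniform variable. Call $m\equiv1/2$ the *null*. It suffices to bound the error below by each of the two terms separately.

**Step 1: The sampling term.** Let $n<\infty$, and compare the null with $m\equiv1/2+\delta$, where $\delta=1/(4\sqrt n)$. In both cases, any procedure is a randomized function of $n$ independent Bernoulli outcomes. The Kullback–Leibler divergence is at most $4n\delta^2=1/4$, so total variation is below $1/2$ by Pinsker's inequality. The two welfare levels differ by $\delta$. One of the two expected errors is therefore at least $\delta/4$.

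**Step 2: Alternatives.** Take $\succ$, $a$, and $S$ from Assumption 3.2. Let $h=\eta M^{-1/d}$, where $\eta>0$ satisfies $\eta\le\kappa$, $2\Gamma\eta\le1$, and $(2\Gamma\eta)^{-d}\ge2\Gamma$. Part (b) of the assumption provides $\pi_1,\dots,\pi_{2M}\in\Pi'$ whose vectors $t_S(\pi_j)$ are more than $2\Gamma h$ apart.

Fix a smooth, nonnegative, nonzero function $\phi$ with compact support in $(0,1)^{d+1}$. Alternative $j$ agrees with the null except at order $\succ$ and option $a$, where

$$
m=\tfrac12+h^\beta\phi\big((t_S(\pi_j)-x_S)/h\big).
$$

If $\phi$ is scaled by a small constant, all alternatives lie in $\mathcal M_\beta$ for every $h\le1$.

Consider students with order $\succ$ whose $x_S$ is in the support of the bump and whose other coordinates are below $\kappa$. They receive $a$ under $\pi_j$. Alternative $j$ therefore raises $\mathcal U(\pi_j)$ above its null value by at least

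$$
\Delta:=\frac{P_0(\succ)\,\kappa^K}{B\Lambda}\,h^{d+1+\beta}\int\phi .
$$

**Step 3: Each market detects at most one alternative.** Suppose the data distribution under $\pi'$ differs between the null and alternative $j$. Then some student in the support of the bump receives $a$ under $\pi'$. Thus $t_b(\pi')>t_b(\pi_j)-h$ for all $b\in S$. Assumption 3.2(a) gives $\|t_S(\pi_j)-t_S(\pi')\|_\infty\le\Gamma h$. By separation, this holds for at most one $j$.

**Step 4: Adaptive procedures.** Give the procedure the full data distribution of each market it runs. This can only help, since it can simulate samples from its seed.

Run it against the null. Its markets detect at most $M$ of the $2M$ alternatives. Some fixed $j$ is therefore undetected with probability at least $1/2$ over the seed. For those seeds, induction over markets shows that the run against alternative $j$ is identical. The two errors in estimating $\mathcal U(\pi_j)$ then sum to at least $\Delta$.

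One of the two expected errors is thus at least $\Delta/4$, a positive constant times $M^{-1-(1+\beta)/d}$. $\square$

Corollary 3.1 follows by comparing the two terms of the rate.

## C Examples

### C.1 A Single School

The market with the highest cutoff satisfies (1) for $a=0$, and the market with the lowest cutoff satisfies it for $a=1$. The sufficiency argument in B.1 needs no condition on preferences, so $e(\pi)=0$. With $\omega=p_\pi$, the estimator in (B.2) is unbiased and $\int_{p>0}\omega^2/p\,d\nu\le B^2$.

### C.2 A Binary Treatment

The cutoffs trace a Lipschitz curve, which gives Assumption 3.1. Label the two moving schools $1$ and $2$. Let $S=\{1,2\}$, and take an order with $1\succ2\succ0$. Choose $a=0$ if their cutoffs move in opposite directions, and $a=2$ otherwise.

In both cases, $t_1(\theta)$ and $t_2(\theta)$ move in opposite directions, at speeds bounded above and away from zero. This gives Assumption 3.2 with $\Pi'=\Pi$.

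If $\theta$ was not run, then $t_S(\theta)$ differs from all observed threshold vectors. By Step 3 of B.4, for small $h$ no observed box reaches the open cube $(t_S(\theta)-h\mathbf 1,t_S(\theta))$. Hence $e(\theta)>0$.

### C.3 Market-Clearing Cutoffs

We record a standard argument used in both constructions. Suppose scores have a density and capacities $q_b$ are positive. Demand $D(c,\pi)$ is then continuous. Apply Brouwer's theorem to the projection of $c+D(c,\pi)-q$ onto $[0,1]^K$. This yields cutoffs with $D_b\le q_b$ for all $b$, with equality whenever $c_b>0$.

Suppose $c$ and $c'$ are two such vectors and $E=\{b:c'_b>c_b\}$ is nonempty. Every student who attends a school in $E$ at $c'$ also attends one at $c$. The schools in $E$ are full at $c'$. We reach a contradiction if a positive mass of students attends $E$ at $c$ but not at $c'$.

When this is always the case, cutoffs are unique. They are then continuous in $\pi$, because their graph is closed and their range is compact.

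### C.4 Proof of Proposition 4.1

Schools outside $S$ have cutoff $1/2$. If a school in $S$ had cutoff zero, all students who list $S$ would be placed, which exceeds capacity. All cutoffs are therefore positive and all schools are full. Summing the clearing conditions over $S$ gives (3).

Uniqueness follows from C.3. For $b\in E$, use the students who list $b$, have $v_b\in[c_b,c_b')$, and have all other scores below both sets of cutoffs.

Put $\kappa=2^{-d-1}$. For $b\in S$, (3) gives $c_b\ge\kappa$, and filling school $b$ requires $1-c_b\ge(1-\kappa)/(d+1)\ge\kappa$. Assumptions 2.1 and 2.2 thus hold, with $B=2$ and $\Lambda=1$. The cutoffs lie on a Lipschitz graph over $d$ coordinates, which gives Assumption 3.1.

For Assumption 3.2, take $a=0$, $\Pi'=\Pi$, and any order of positive probability that lists $S$. Then $t_S=c_S$. For two attainable vectors, let $\delta=\max_{b\in S}(c_b-c'_b)$, which is nonnegative by (3). Each difference $\log c_b-\log c_b'$ is at most $\delta/\kappa$, and these differences sum to zero over $S$. Hence

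$$
|c_b-c_b'|\le|\log c_b-\log c'_b|\le d\delta/\kappa ,
$$

which proves part (a).

For part (b), let $F(c)$ be the matrix whose $(b,w)$ entry is the probability that a student who lists $S$ and is shown $w$ attends $b$. At $c_S=\frac12\mathbf 1$, its diagonal entries equal $1/2$. Its other entries equal $(1/2-\kappa)/d\in(0,1/2)$. It is therefore invertible there and nearby.

For $c_S$ near $\frac12\mathbf 1$ on the surface (3), set

$$
\pi=\frac{1-\kappa}{d+1}\,F(c)^{-1}\mathbf 1 .
$$

Each column of $F(c)$ sums to $1-\kappa$, so the entries of $\pi$ sum to one. Also, $\pi$ is close to $\pi^0$, so $\pi\in\Pi$. By construction, $c$ clears the market under $\pi$. The attainable cutoffs thus contain a relatively open piece of the $d$-dimensional surface (3), which proves part (b). $\square$

## D Extensions

### D.1 Proof of Proposition 5.1

Use Lemma B.1 with $J=M$. Then

$$
e(\pi)\le B\,\nu\big(Z(\pi)\cap\{N=0\}\big)\le\bar e .
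$$

The function $\mathcal U_-$ is identified and continuous on $\Pi$. By (B.1), any maximizer has welfare within $\bar e$ of the optimum. The estimation bound follows from (B.2) and (B.3) with $\omega=\omega_0$. None of these steps uses Assumption 2.2(c) beyond the existence of a density. $\square$

### D.2 Proof of Theorem 5.1

**Step 1: The economy.** Let $\alpha=\ell/(32K+\ell)$ and $u=(1-\alpha)/(2K)$, so that $\alpha=\ell u/16$. Every school has capacity $u/4$.

The instrument $W=b\ge1$ is an invitation to apply to school $b$, and $W=0$ is no invitation. Policies have the form $\pi(b)=y_b/(2K)$ for $b\ge1$, where

$$
y\in[\tfrac14,1]^K,\qquad\sum_b(1-y_b)\le\ell .
$$

The baseline is $y=\mathbf 1$. The policy set is convex and satisfies Assumption 2.2(b) with $B=4$.

A share $1-\alpha$ of students list only the school that invites them, if any. They have independent uniform scores. The remaining share $\alpha$ are *flexible*: whatever $W$ is, they list all schools in uniformly random order. Their scores are independent draws from a smooth distribution function $G$ with $G(0)=0$, $G(1/4)=1/2$, and $G(1/2)=1$. The report reveals a student's group.

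At $c_b=0$, demand for $b$ is at least $u/4+\alpha/K$, which exceeds capacity. Cutoffs are therefore interior. They are unique and continuous by C.3, using invited students with $v_b\in[c_b,c'_b)$. Compactness of $\Pi$ then gives Assumption 2.1 for some $\kappa>0$.

Let $O(\pi)=\{b:y_b\le1/2\}$. The budget implies that $O(\pi)$ has at most $2\ell$ elements. For $b\notin O(\pi)$, the constraint $uy_b(1-c_b)\le u/4$ forces $c_b>1/2$. Such a school admits no flexible students, under $\pi$ or any nearby policy.

**Step 2: The alternatives.** Use Bernoulli outcomes as in B.4. For a set $T$ of $\ell$ schools, let $m=1/2$ except for flexible students at the outside option, where

$$
m=\tfrac12+\tfrac12\prod_{b\in T}\big(1-2G(v_b)\big).
$$

Since $\int_0^c(1-2G)\,dG=G(c)(1-G(c))$, welfare is

$$
\mathcal U_T(\pi)=\frac12+\frac\alpha2\prod_{b\in T}G(c_b)\big(1-G(c_b)\big)\prod_{b\notin T}G(c_b). \tag{D.1}
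$$

Consider the feasible policy with $y_b=1/4+2^{-\ell}/12$ on $T$ and $y_b=1$ elsewhere. Its cutoffs are $1/4$ on $T$ and $3/4$ elsewhere. Indeed, at these cutoffs demand for a school outside $T$ is $u/4$, and demand for a school in $T$ is

$$
\frac34uy_b+\frac\alpha\ell\big(1-2^{-\ell}\big)=\frac u4 .
$$

By (D.1), this policy has welfare $1/2+\alpha4^{-\ell}/2>1/2+\varepsilon$.

**Step 3: Local summaries.** Suppose $T\not\subseteq O(\pi)$, and pick $j\in T\setminus O(\pi)$. Then $G(c_j)=1$ near $\pi$, so (D.1) equals $1/2$ on a neighborhood of $\pi$.

A flexible student is never eligible for $j$ and is never at its cutoff. Her score $v_j$ therefore keeps distribution $G$, and stays independent of her other scores, when we condition on $W$ and her assignment. The same is true when we condition on her being at any margin. Since $1-2G(v_j)$ has mean zero, $\mathbb E[Y\mid A,W]=1/2$ and all RDD effects vanish. Outcomes are binary, so the entire local summary equals that of the null.

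**Step 4: Counting.** Run the procedure against the null. Let $\pi^1,\dots,\pi^M$ be its markets and $\pi^{M+1}$ its recommendation. For an independent, uniformly random $T$,

$$
\mathbb P\big(T\subseteq O(\pi^i)\text{ for some }i\le M+1\big)\le(M+1)\frac{\binom{2\ell}{\ell}}{\binom K\ell}\le(M+1)\Big(\frac{2\ell}K\Big)^\ell .
$$

Outside this event, the run against alternative $T$ with the same seed is identical. Its recommendation has welfare $1/2$ and is not $\varepsilon$-optimal. Success with probability at least $1/2$ for every $T$ therefore requires $(M+1)(2\ell/K)^\ell\ge1/2$. This proves (b).

For (a), note that $L=(1-\alpha)/2+\alpha K\le1/2+\ell/32$. Hence

$$
\frac{B(L+1)}{\varepsilon}\le264\Big(\frac32+\frac1{32}\Big)K4^\ell<405\,K4^\ell ,
$$

and Proposition 5.1 applies. $\square$
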